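# A rigidity theorem for hybrid conjugate gradient algorithms on nonsmooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhang and Chen prove convergence of their hybrid conjugate gradient algorithm NHC from a bound that places its parameter between zero and the Dai–Yuan parameter. We ask which parameters in this range still work, under the standard Wolfe line search, when the objective is convex but not smooth. In dimension $n\ge7$, exactly one continuous parameter does: the Dai–Yuan parameter itself. More generally, suppose that a rule in this range, determined by the observed gradients, stays below a fixed fraction $\mu<1$ of the Dai–Yuan parameter on some open set of admissible data, however small. For $n\ge7$ we construct a coercive convex function and Wolfe steps for which its iterates converge to a nonminimizer. If the rule also has the sufficient descent property, as NHC does, failure occurs already in the plane, from an open set of starting points, for all Wolfe steps that end at points of differentiability.

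**Keywords:** Hybrid conjugate gradient algorithm, Dai–Yuan method, nonsmooth convex optimization, Wolfe line search, global convergence.

**MSC(2010):** Primary: 90C25; Secondary: 65K05, 49J52.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x).\tag{1.1}$$

Writing $g_k$ for the gradient of $f$ at $x_k$, a conjugate gradient (CG) method sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.2}$$

For fixed $0<\delta<\sigma<1$, the step $\alpha_k>0$ is required to satisfy the standard Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{1.3a}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.3b}$$

Dai and Yuan [4] introduced the parameter

$$\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

They later showed [5] that, when the gradient is Lipschitz, global convergence persists for every choice with

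$$0\le\beta_k\le\beta_k^{DY},\tag{1.4}$$

and for some negative choices as well. Many hybrid methods use this freedom. Examples are the truncated Hestenes–Stiefel hybrid $\max\{0,\min\{\beta_k^{HS},\beta_k^{DY}\}\}$ of [5], the JHJ method [9] and the N method [8]. Han, Zhang and Chen [6] proposed

$$\beta_k^{NHC}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}\max\{0,g_k^Tg_{k-1}\}}{\max\{\max\{0,ug_k^Td_{k-1}\}+\|g_{k-1}\|^2,\ d_{k-1}^T(g_k-g_{k-1})\}},\qquad u>1,\tag{1.5}$$

together with Powell's restart [13], which resets $\beta_k$ to zero when $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$. They obtain sufficient descent, and they derive convergence from the bound $0\le\beta_k\le g_k^Td_k/g_{k-1}^Td_{k-1}$ in [6, Theorem 3.2]. Under (1.3b) and descent, this bound is a rearrangement of (1.4).

Neither the bound nor the sufficient descent property uses smoothness. Moreover, the conditions (1.3), unlike the strong Wolfe conditions, are suitable for functions with kinks [10]. So these algorithms can be run unchanged on nonsmooth convex functions, and we ask: *how much of the range (1.4) still gives convergence?*

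Earlier work on nonsmooth problems treats individual methods. Wolfe's conjugate subgradient method [14] and the semismooth CG method of Bethke, Griewank and Walther [3] use shortest-residual updates and special line searches. Another approach applies a CG method to the Moreau–Yosida regularization; see [7] and its references. The closest results are due to Asl and Overton [1, 2]. They proved that the gradient method and scaled memoryless BFGS, with steps satisfying (1.3), stall on sufficiently steep piecewise linear convex functions. Convergence and failure of full BFGS are studied in [15].

We answer the question for the whole range at once. For $n\ge7$, the Dai–Yuan parameter is the only continuous parameter satisfying (1.4) whose runs minimize every convex function with bounded level sets. It is also the only one whose iteration count on smooth convex functions can be bounded without the Lipschitz constant of the gradient. The main contribution is the necessity part (Theorem 3.5): a uniform reduction of $\beta_k^{DY}$ on an arbitrarily small open set of data already destroys convergence, and convexity does not prevent this. The sufficiency part is short and is included to complete the characterization.

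Section 2 defines the class of algorithms, and Section 3 proves the characterization. Section 4 gives an explicit planar example for Algorithm NHC. Section 5 records the limits of the results.

## 2. A class of hybrid conjugate gradient algorithms

A *hybrid rule* determines $\beta_k$ from $g_1,\dots,g_k$. It is defined, and satisfies (1.4), for every sequence of nonzero vectors that obeys (1.3b). It may be discontinuous and may include restarts. For a convex function $f$ it gives the following algorithm.

**Algorithm H**

**Step 1:** Take $x_1\in\mathbb R^n$ and $g_1\in\partial f(x_1)$. Put $d_1=-g_1$ and $k=1$.

**Step 2:** Stop if $g_k=0$.

**Step 3:** Choose $\alpha_k>0$ and $g_{k+1}\in\partial f(x_{k+1})$, where $x_{k+1}=x_k+\alpha_kd_k$, so that (1.3) holds.

**Step 4:** Unless $g_{k+1}=0$, obtain $\beta_{k+1}$ from the rule and $d_{k+1}$ from (1.2). Increase $k$ and go to Step 2.

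A *run* is any sequence produced in this way. In all our counterexamples $f$ is differentiable at every iterate, so no choice of subgradient is involved.

We use the normalization behind the analysis in [4]. Put $q_0=0$, $\lambda_1=0$ and

$$q_k=\frac{d_k}{-g_k^Td_k},\qquad l_k=g_k^Tq_{k-1},\qquad \lambda_k=\beta_k\frac{g_{k-1}^Td_{k-1}}{g_k^Td_k}\quad(k\ge2).$$

Then $g_k^Tq_k=-1$. If the step is written as $x_{k+1}=x_k+a_kq_k$, the conditions (1.3) become

$$f(x_k)-f(x_{k+1})\ge\delta a_k,\qquad l_{k+1}\ge-\sigma.\tag{2.1}$$

**Lemma 2.1.** *For a hybrid rule, every $d_k$ satisfies $g_k^Td_k<0$, and $0\le\lambda_k\le1$. With $\tau_k=(1+\lambda_kl_k)/\|g_k\|^2$ and $P_k$ the orthogonal projector onto $g_k^\perp$,*

$$q_k=\lambda_kq_{k-1}-\tau_kg_k=-\frac{g_k}{\|g_k\|^2}+\lambda_kP_kq_{k-1},\qquad d_k=\frac{q_k}{\tau_k}.\tag{2.2}$$

*If $\beta_k=\beta_k^{DY}$, then $\lambda_k=1$. If $\beta_k\le\mu\beta_k^{DY}$ with $0\le\mu<1$, then $\lambda_k\le1-(1-\mu)(1-\sigma)$.*

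*Proof.* The case $k=1$ is immediate. Suppose that $g_{k-1}^Td_{k-1}<0$, and write $\beta_k=t\beta_k^{DY}$ with $t\in[0,1]$. Substitution in (1.2) gives

$$-g_k^Td_k=\|g_k\|^2\,\frac{1+(1-t)l_k}{1+l_k},\qquad \lambda_k=\frac{t}{1+(1-t)l_k},\qquad 1-\lambda_k=\frac{(1-t)(1+l_k)}{1+(1-t)l_k}.$$

The number $1+(1-t)l_k$ lies between $1$ and $1+l_k$, and $1+l_k\ge1-\sigma>0$. This proves descent and all the assertions about $\lambda_k$. Dividing (1.2) by $-g_k^Td_k$ gives $q_k=\lambda_kq_{k-1}-g_k/(-g_k^Td_k)$. Taking the inner product with $g_k$ shows that $1/(-g_k^Td_k)=\tau_k$, and (2.2) follows. □

By Lemma 2.1, the data $(g_k,g_{k-1},d_{k-1})$ always belong to the *admissible set*

$$\mathcal A=\Big\{(g^+,g,d):\ g^+\ne0,\quad 0<-g^Td\le\frac{\|g\|^2}{1-\sigma},\quad (g^+)^Td\ge\sigma g^Td\Big\}.$$

The triples at which both non-strict inequalities are strict are dense in $\mathcal A$: shorten $d$ slightly and add a small positive multiple of $d$ to $g^+$.

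We say that a hybrid rule *deviates* if there are a nonempty set $U\subset\mathcal A$, open in $(\mathbb R^n)^3$, and a number $\mu\in[0,1)$ such that

$$\beta_k\le\mu\beta_k^{DY}\quad\text{whenever }(g_k,g_{k-1},d_{k-1})\in U.\tag{2.3}$$

**Remark 2.2.** The four hybrids named in Section 1 are continuous on $\mathcal A$ and vanish at $(\sigma g/2,g,-g)$, so they deviate. Powell's test fires throughout a neighborhood of this triple. Hence every hybrid rule equipped with that test deviates too, including the restarted Dai–Yuan method.

## 3. Convergence analysis

**Assumption 3.1.** The function $f:\mathbb R^n\to\mathbb R$ is convex, and $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded.

Let $R$ bound the diameter of $\mathcal L$, and let $G$ bound the norms of the subgradients on $\mathcal L$.

We begin with the endpoint of (1.4). The proof compares linear growth of an inner product with square-root growth of a norm. This device is familiar from the perceptron [12], and the norm estimate is also central to [4, 14]. We do not try to optimize the bound.

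**Theorem 3.2.** *Under Assumption 3.1, consider a run with $\beta_k=\beta_k^{DY}$. Let $\varepsilon>0$, $E=GR/\varepsilon$ and $k_0=\lceil4E^4/(1-\sigma)^2\rceil$. If $f(x_k)-\min f\ge\varepsilon$ for all $k\le N$, then*

$$N\le k_0\exp\frac{2E^3}{\delta(1-\sigma)}.$$

*In particular, $f(x_k)\to\min f$ along every infinite run.*

*Proof.* Let $x^*$ be a minimizer and put $\Delta_k=f(x_k)-f(x_{k+1})$. For $k\le N$, convexity gives $g_k^T(x_k-x^*)\ge\varepsilon$. Hence $\|g_k\|\ge\varepsilon/R$ and $E\ge1$, and (2.2) gives $\|q_k\|^2\le kR^2/\varepsilon^2$.

Set $\psi_k=q_k^T(x^*-x_k)$, so that $\psi_1\ge\varepsilon/G^2$. For $2\le k\le N$, (2.1) and (2.2) give

$$\psi_k=\psi_{k-1}-a_{k-1}\|q_{k-1}\|^2+\tau_kg_k^T(x_k-x^*)\ge\psi_{k-1}-\frac{R^2(k-1)\Delta_{k-1}}{\delta\varepsilon^2}+\frac{(1-\sigma)\varepsilon}{G^2}.$$

On the other hand, $\psi_k\le R^2\sqrt k/\varepsilon$, which is at most $(1-\sigma)\varepsilon k/(2G^2)$ when $k\ge k_0$. Therefore

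$$\sum_{i<k}i\Delta_i\ge\frac{\delta(1-\sigma)\varepsilon}{2E^2}\,k\qquad(k_0\le k\le N).$$

We may assume $N\ge k_0$. Divide by $k(k-1)$ and sum over $k_0\le k\le N$. The left side is at most $\sum_i\Delta_i\le GR=E\varepsilon$. The right side is at least $\delta(1-\sigma)\varepsilon\log(N/k_0)/(2E^2)$. This gives the bound. □

For the converse we choose the gradients first and build the function afterwards, in the manner of a resisting oracle [11]. The difficulty is that a prescribed triple must recur infinitely often on a single convex function. The next lemma produces one occurrence.

**Lemma 3.3.** *Let $(w_3,w_2,d)\in\mathcal A$ satisfy the defining inequalities strictly. Suppose that its entries are linearly independent, and let $V$ be their span. Fix $\vartheta\in(\sigma,1)$. There are nonzero $w_0,w_1,p_0,p_1,p_2\in V$ and positive $r_0,r_1,r_2$ with the following properties.*

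*(i) We have $w_i^Tp_{i-1}>-\sigma$ for $i=1,2,3$, and*

$$p_0=-\frac{w_0}{\|w_0\|^2},\qquad p_i=p_{i-1}-\frac{1+w_i^Tp_{i-1}}{\|w_i\|^2}\,w_i\quad(i=1,2),\qquad d=\frac{\|w_2\|^2}{1+w_2^Tp_1}\,p_2.$$

*(ii) Put $\xi_0=0$, $F_0=0$, $\xi_{i+1}=\xi_i+r_ip_i$, $F_{i+1}=F_i-\vartheta r_i$ and $A_i(z)=F_i+w_i^T(z-\xi_i)$. Then $A_i(\xi_j)<F_j$ for all distinct $i,j\in\{0,1,2,3\}$.*

*Proof.* Put $p_2=d/(-w_2^Td)$ and $p_1=(d+w_2)/(-w_2^Td)$. Since $p_1,w_2,w_3$ form a basis of $V$, there is $w_1\in V$ with

$$w_1^Tp_1=-1,\qquad w_1^Tw_2=w_1^Tw_3=1.$$

Let $p_0=p_1+tw_1$, with $t$ so large that $w_i^Tp_0>0$ for $i=1,2,3$. Let $w_0=-p_0/\|p_0\|^2$. Then (i) follows by substitution. We also have $w_i^Tp_i=-1$ for $i\le2$, and $w_1^Tp_2<-1$.

For (ii), observe that

$$F_j-A_i(\xi_j)=\begin{cases}\sum_{h=i}^{j-1}r_h(-\vartheta-w_i^Tp_h),&i<j,\\[2pt] \sum_{h=j}^{i-1}r_h(\vartheta+w_i^Tp_h),&i>j.\end{cases}$$

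When $i,j\ge1$, every summand is positive, except possibly $r_1(\vartheta+w_3^Tp_1)$ for $(i,j)=(3,1)$. Take $r_1=1$ and $r_2$ large enough to outweigh it. When $i=0$ or $j=0$, the coefficient of $r_0$ is positive, so it remains to take $r_0$ large. □

We now repeat this pattern. All gradients receive the same small component in one fixed direction. Each visit to $U$ prevents the search direction from accumulating that component. Three further coordinates allow each repetition to be closed consistently with convexity.

**Lemma 3.4.** *Let $n\ge7$, and suppose that a hybrid rule deviates. Then there are a unit vector $e$, constants $\eta\in(0,\sigma-\delta)$ and $c_0>0$, a partition of the positive integers into consecutive cycles $I_1,I_2,\dots$ of at most six indices, and bounded sequences $\omega_k\perp e$ and $a_k\ge c_0$, with the following properties. Put*

$$\kappa_m=1+\eta/m,\qquad g_k=\kappa_m\omega_k+\eta e\quad(k\in I_m).$$

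*(a) The $g_k$ and the directions generated from them satisfy (1.3b). The $q_k$ are bounded, and $e^Tq_k\le0$.*

*(b) For $k\in I_m$, let $z_k=-\sum_{i\in I_m,\,i\ge k}a_iq_i$ and $\Phi_k=\omega_k^Tz_k$. Then $\Phi_k\ge c_0$, and $\omega_i^Tz_k\le\Phi_k$ for all $i$. If $i\in I_m\setminus\{k\}$, then $\omega_i^Tz_k\le\Phi_k-c_0$.*

*(c) $\Phi_k-\Phi_{k+1}\ge\sigma a_k$, where $\Phi_{k+1}$ is read as $0$ if $k$ ends a cycle.*

*Proof.* We proceed in four steps.

*Step 1: The available vectors.* Choose a triple in $U$ to which Lemma 3.3 applies, and keep the notation of that lemma. Take a three-dimensional subspace $W\perp V$ and a unit vector $e\perp V\oplus W$. Let $u_1,u_2,u_3$ be a basis of $W$ consisting of unit vectors with pairwise inner products $1/2$.

We use positive parameters $s,v,\gamma,M,\nu,\eta$. First $s$ is chosen small, and then $v$ is chosen small relative to $s$. The constants in $O(s)$ and $O(v)$ depend only on the data of Lemma 3.3. A term is $o(1)$ if, for fixed $s$ and $v$, it becomes arbitrarily small on taking first $\gamma$ and $1/M$ small, then $\nu$ small, and then $\eta$ small. All estimates are uniform over the cycles and over the values $\lambda_k$ returned by the rule.

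For $0\le i\le3$ and $1\le j\le3$, put

$$b_{ij}=A_i(\xi_j)-F_j-(1-\vartheta)s\le-(1-\vartheta)s.$$

Define $h_i\in W$ by $h_i^Tu_j=b_{ij}$ for $j=1,2,3$, and let $\hat w_i=w_i+(\nu/v)h_i$. Every $\omega_k$ will belong to

$$K=\{\hat w_0,\dots,\hat w_3\}\cup\{\nu u_1,\nu u_2,\nu u_3\}\cup\mathcal C,$$

where

$$\mathcal C=\{\omega\in V\oplus W:\ \|\omega\|=M,\ \ \omega^Tu_j\le-M/4\ \text{ for }j=1,2,3\}.$$

We may assume that the seven vectors listed first have norm at most $M/2$.

*Step 2: One cycle.* Write $q_k=Q_k-y_ke$ with $Q_k\in V\oplus W$. Superscripts denote positions $0,1,\dots$ within the cycle $I_m$.

Present $\hat w_0,\hat w_1,\dots,\hat w_j$ in turn. Here $j$ is the first of the positions $1,2$ at which the rule returns $\lambda\le1-\gamma$, and $j=3$ if there is no such position. Then finish the cycle with

$$\omega^{(j+1)}=\nu u_j,\qquad \omega^{(j+2)}=M\,Q^{(j+1)}/\|Q^{(j+1)}\|.$$

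The numbers $a^{(0)},\dots,a^{(j+2)}$ are

$$r_0,\ \dots,\ r_{j-1},\quad s,\quad v,\quad(1-\vartheta)v.\tag{3.1}$$

*Step 3: The directions.* We show by induction that the direction entering each cycle satisfies

$$\|Q\|\le1/M,\qquad 0\le y\le\sqrt\eta.\tag{3.2}$$

This holds for $q_0=0$. Assume that it holds for the current cycle, so that the entering direction is $o(1)$.

For $i\le j$ we have $g^{(i)}=w_i+o(1)$. By (2.2), Lemma 3.3(i) and the definition of $j$,

$$q^{(i)}=p_i+o(1)\qquad(0\le i<j).\tag{3.3}$$

Thus $l^{(0)}=o(1)$, and $l^{(i)}=w_i^Tp_{i-1}+o(1)>-\sigma$ for $1\le i\le j$. Again by (2.2), there is a constant $C_0$, depending only on the data of Lemma 3.3, such that

$$\|q^{(j)}\|\le C_0,\qquad w_j^TQ^{(j)}=-1+o(1).\tag{3.4}$$

Since $g^{(j+1)}=o(1)$, we have $l^{(j+1)}=o(1)$. The projector form of (2.2) gives, for small $\eta$,

$$\|Q^{(j+1)}+u_j/\nu\|\le C_0+1.\tag{3.5}$$

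Hence $\omega^{(j+2)}\in\mathcal C$ for small $\nu$. The norm of $q^{(j+1)}$ is bounded independently of $\eta$, so

$$l^{(j+2)}=\kappa_mM\|Q^{(j+1)}\|-\eta y^{(j+1)}>0.$$

This verifies (1.3b) throughout the cycle.

Next we claim that $\lambda^{(j)}\le1-\gamma$. This holds by definition if $j\le2$. If $j=3$, then (2.2) and (3.3) give

$$(g^{(3)},g^{(2)},d^{(2)})=(w_3,w_2,d)+o(1)\in U.$$

The claim then follows from Lemma 2.1, provided $\gamma\le(1-\mu)(1-\sigma)$.

Since $\|q_k\|\le\|q_{k-1}\|+1/\|g_k\|$, both $\|q_k\|$ and $\tau_k$ are bounded throughout the cycle by a constant $C$ independent of $\eta$ and $m$. The $e$-component of (2.2) is

$$y_k=\lambda_ky_{k-1}+\tau_k\eta.$$

Thus every $y_k$ is nonnegative, and for small $\eta$,

$$y^{(j+2)}\le(1-\gamma)\sqrt\eta+6C\eta\le\sqrt\eta.$$

Finally, (2.2) shows that $Q^{(j+2)}$ is a multiple of $\omega^{(j+2)}$. The identity $g_k^Tq_k=-1$ determines the multiple:

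$$Q^{(j+2)}=-\frac{1-\eta y^{(j+2)}}{\kappa_mM^2}\,\omega^{(j+2)}.\tag{3.6}$$

This restores (3.2) and proves (a).

*Step 4: The inner products.* Since $K\perp e$, we may discard the $e$-components of the $z_k$.

By (3.6), $z^{(j+2)}$ is a positive multiple of $\omega^{(j+2)}$, and

$$\Phi^{(j+2)}=(1-\vartheta)v+o(1).$$

By the Cauchy–Schwarz inequality, no element of $K$ has a larger inner product with $z^{(j+2)}$. The elements outside $\mathcal C$ give at most $\Phi^{(j+2)}/2$.

At the other positions, (3.3)–(3.6) give $z^{(i)}=(v/\nu)u_j+\bar z^{(i)}$, where

$$\bar z^{(j+1)}=O(v),\qquad \bar z^{(i)}=\xi_i-\xi_j-sQ^{(j)}+O(v)+o(1)\quad(i\le j).$$

The inner products of these points with the elements of $K$ are as follows:

- each $\omega\in\mathcal C$ gives at most $-Mv/(4\nu)+M\|\bar z^{(i)}\|<0$;
- $\nu u_t$ gives $v+o(1)$ if $t=j$, and $v/2+o(1)$ otherwise;
- $\hat w_t$ gives $b_{tj}+w_t^T\bar z^{(i)}+o(1)$.

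For $i=j+1$, the last expression is at most $-(1-\vartheta)s+O(v)+o(1)<0$. So $\nu u_j$ is the unique maximizer over $K$, and $\Phi^{(j+1)}=v+o(1)$.

For $i\le j$, we obtain

$$\hat w_t^Tz^{(i)}=A_t(\xi_i)-F_j-(1-\vartheta)s-s\,w_t^TQ^{(j)}+O(v)+o(1).$$

By Lemma 3.3(ii), this is uniquely largest at $t=i$ when $s$ is small. Using (3.4), we find

$$\Phi^{(i)}=F_i-F_j+O(s)+o(1)\quad(i<j),\qquad \Phi^{(j)}=\vartheta s+O(v)+o(1).$$

These values exceed $2v$, so $\hat w_i$ is the unique maximizer over $K$. Each cycle contains only one element of $\mathcal C$, and all the margins found above are uniform over the cycles. This proves (b) for some $c_0>0$.

Up to $o(1)$ terms, the successive differences in (c) are

$$\vartheta r_i+O(s)\quad(i<j),\qquad \vartheta s+O(v),\qquad \vartheta v,\qquad(1-\vartheta)v.$$

Since $\sigma<\vartheta<1$, comparison with (3.1) proves (c). □

The main result follows by placing the cycles at rapidly decreasing scales.

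**Theorem 3.5.** *Let $n\ge7$ and $0<\delta<\sigma<1$. For every hybrid rule that deviates, there are a coercive, globally Lipschitz, convex function $f:\mathbb R^n\to\mathbb R$ and an infinite run of Algorithm H such that $f$ is affine near every iterate and*

$$x_k\to0,\qquad f(x_k)>f(0)>\min f.$$

*Proof.* Take the objects of Lemma 3.4, with $\|\omega_k\|\le M$ and $\|z_k\|\le Z$. Put $\theta_1=1$ and

$$c_m=\tfrac12c_0\theta_m(\kappa_m-\kappa_{m+1}),\qquad \theta_{m+1}=\rho c_m\qquad(m\ge1).$$

Then $0<c_m\le\eta c_0\theta_m/4$. Choose $\rho>0$ so small that $\theta_{m+1}\le\theta_m/2$ and $16MZ\rho\le1$. Writing $m(i)$ for the cycle that contains $i$, define

$$x_k=-\sum_{i\ge k}\theta_{m(i)}a_iq_i,\qquad L_i(x)=\kappa_{m(i)}\omega_i^Tx-c_{m(i)},\qquad \psi=\sup_iL_i.$$

The function $\psi$ is convex, $2M$-Lipschitz and constant in the direction $e$. Also $\psi(0)=0$.

Fix $k\in I_m$. Then $\|x_k\|\le2Z\theta_m$ and $\|x_k-\theta_mz_k\|\le2Z\theta_{m+1}$. Any displacement of norm at most $2Z\theta_{m+1}$ changes each $L_i$ by at most $c_m/4$. In particular,

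$$L_k(x_k)\ge\kappa_m\theta_m\Phi_k-\tfrac54c_m>c_m.\tag{3.7}$$

We compare $L_k(x_k)$ with $L_i(x_k)$, for $i\ne k$, in three cases.

(i) $m(i)=m$. Lemma 3.4(b) gives $L_k(x_k)-L_i(x_k)\ge c_0\theta_m-c_m/2\ge c_m/2$.

(ii) $m(i)>m$. Lemma 3.4(b) gives $L_i(x_k)\le\kappa_{m+1}\theta_m\Phi_k+c_m/4$. Hence

$$L_k(x_k)-L_i(x_k)\ge(\kappa_m-\kappa_{m+1})\theta_mc_0-\tfrac32c_m=c_m/2.$$

(iii) $m(i)<m$. Here $\|x_k\|\le2Z\theta_{m(i)+1}$, so $L_i(x_k)\le-\tfrac34c_{m(i)}<0$.

In every case the margin is at least $c_m/2$. Thus $\psi=L_k$ near $x_k$. Define

$$f(x)=\max\{\psi(x)+\eta e^Tx,\ \|x\|-2Z-2\}.$$

This function is convex, Lipschitz and coercive. By Lemma 3.4(a), the sequence $e^Tx_k$ is nonnegative and nonincreasing. So near $x_k$ the first entry of the maximum is positive and the second is negative. Hence $f$ is affine there, with gradient $g_k$.

We have $x_{k+1}-x_k=\theta_ma_kq_k$, and (1.3b) holds by Lemma 3.4(a). It remains to check (1.3a). If $k+1\in I_m$, Lemma 3.4(c) gives

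$$\psi(x_k)-\psi(x_{k+1})\ge\sigma\theta_ma_k-c_m/2.$$

If $k$ ends the cycle, then $\psi(x_{k+1})\le c_m/4$. By (3.7), the same inequality then holds with $3c_m/2$ in place of $c_m/2$. In both cases,

$$f(x_k)-f(x_{k+1})\ge\sigma\theta_ma_k-\tfrac38\eta c_0\theta_m\ge\delta\theta_ma_k.$$

Thus $\{x_k\}$ is a run. Finally, $x_k\to0$, $f(x_k)>0=f(0)$ and $f(-e)=-\eta$. □

**Theorem 3.6.** *Let $n\ge7$ and $0<\delta<\sigma<1$. Let $\beta_k=B(g_k,g_{k-1},d_{k-1})$, where $B$ is continuous on $\mathcal A$ and satisfies (1.4) there. The following statements are equivalent.*

*(a) $B$ equals the Dai–Yuan parameter throughout $\mathcal A$.*

*(b) Under Assumption 3.1, every infinite run satisfies $f(x_k)\to\min f$.*

*(c) For all $G,R,\varepsilon>0$ there is an $N$ with the following property. On every $C^\infty$ function satisfying Assumption 3.1 with the bounds $G$ and $R$, every run reaches $f(x_k)-\min f<\varepsilon$ for some $k\le N$.*

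*Proof.* Theorem 3.2 shows that (a) implies (b) and (c).

Suppose that (a) fails. Since $B$ is continuous and the interior of $\mathcal A$ is dense in $\mathcal A$, the rule deviates. Theorem 3.5 then disproves (b).

To disprove (c), take the function $f$ of that theorem, with Lipschitz constant $G$, and fix $N$. Let $f_N$ be the convolution of $f$ with an even, nonnegative $C^\infty$ kernel of integral one, supported in a ball of radius $r$. Then $f_N$ is convex and smooth, and

$$f\le f_N\le f+Gr,\qquad\|\nabla f_N\|\le G.$$

For small $r$, the functions $f_N$ and $f$ agree near $x_1,\dots,x_N$, because $f$ is affine there. These points therefore begin a run on $f_N$, and the level set of $f_N$ lies in that of $f$. If also $Gr<\eta/2$, then $f_N(x_k)-\min f_N>\eta/2$ for all $k\le N$. Since $N$ is arbitrary, (c) fails. □

**Remark 3.7.** Each $f_N$ satisfies the smoothness and level set assumptions of [6], so Algorithm NHC does converge on it in the sense proved there. Statement (c) concerns uniformity: for a deviating rule, no iteration bound can depend only on $G$, $R$ and $\varepsilon$, even in fixed dimension $n\ge7$.

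## 4. A planar example for Algorithm NHC

Theorem 3.5 uses one particular sequence of Wolfe steps. For hybrid rules with sufficient descent, the failure does not depend on the line search. The summation of (1.3a) below follows Asl and Overton [1]. We make the kink asymmetric, so that sufficient descent forces $\lambda_k\le1/2$ at every second iteration.

**Theorem 4.1.** *Let a hybrid rule on $\mathbb R^2$ satisfy $g_k^Td_k\le-c\|g_k\|^2$ for some $c\in(0,1]$. Let $0<\eta\le\sqrt{c\delta}/4$ and*

$$f(s,t)=\varphi(s)+\eta|t|,\qquad \varphi(s)=\max\{s,-3s/c\}.$$

*Suppose that $s_1\ne0$ and $t_1>12\eta\varphi(s_1)/(c\delta)$. Then the algorithm can be continued indefinitely through points of differentiability. Every such run $x_k=(s_k,t_k)$ converges to a point $(0,\bar t)$ with $\bar t\ge t_1/2$, which is not a minimizer.*

*Proof.* Let $Y_k$ be $-\eta$ times the second component of $q_k$, and put $H=\eta^2/c\le\delta/16$. We prove by induction that $t_k>t_1/2$, that the signs of $s_k$ alternate, and that

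$$0\le Y_k\le4H\ \text{ if }s_k>0,\qquad 0\le Y_k\le3H\ \text{ if }s_k<0.\tag{4.1}$$

Initially $0\le Y_1\le H$. Suppose that the assertions hold up to $k$. For $i\le k$, (2.1) and $|t_{i+1}|\ge t_{i+1}$ give

$$\varphi(s_i)-\varphi(s_{i+1})\ge(\delta-Y_i)a_i\ge\tfrac34\delta a_i.$$

Consequently,

$$\sum_{i\le k}a_i\le\frac{4\varphi(s_1)}{3\delta},\qquad t_1-t_{k+1}=\sum_{i\le k}\frac{a_iY_i}{\eta}\le\frac{16\eta\varphi(s_1)}{3c\delta}<\frac{t_1}2.\tag{4.2}$$

So $g_{k+1}$ is $(1,\eta)$ or $(-3/c,\eta)$. Condition (1.3b) excludes $g_{k+1}=g_k$, so $s_{k+1}$ and $s_k$ have opposite signs.

By Lemma 2.1, sufficient descent means that $1+\lambda_{k+1}l_{k+1}\le1/c$. Since $\|g_{k+1}\|\ge1$, (2.2) gives

$$0\le Y_{k+1}\le\lambda_{k+1}Y_k+H.$$

If $s_{k+1}>0$, then $Y_{k+1}\le4H$. If $s_{k+1}<0$, then

$$l_{k+1}=\frac3c(1-Y_k)-Y_k\ge\frac9{4c}-\frac14\ge\frac2c.$$

In that case $\lambda_{k+1}\le1/2$ and $Y_{k+1}\le3H$. This completes the induction.

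The $q_k$ are bounded by (4.1) and $g_k^Tq_k=-1$. Hence (4.2) shows that $x_k$ converges, and the alternating signs force $s_k\to0$.

It remains to see that a step always exists. Along each search ray, $f$ is convex, piecewise linear and bounded below. Consider the first breakpoint after which its slope is at least $\sigma g_k^Td_k$. Condition (1.3a) is strict there. So all slightly longer steps satisfy (1.3) and end at points of differentiability. □

Algorithm NHC satisfies the hypothesis with $c=1-1/u$, with or without Powell's restart [6, Theorem 2.1]. Indeed, $\beta_k\ge0$ always, and (1.5) gives $\beta_kg_k^Td_{k-1}\le\|g_k\|^2/u$.

For the values $u=1.1$, $\delta=10^{-4}$ and $\sigma=0.9$ used in [6], one may take

$$f(s,t)=\max\{s,-33s\}+10^{-6}|t|,\qquad x_1=(1,2).$$

Every run through points of differentiability keeps $t_k>1$, although the minimizer is the origin. By Theorem 3.2, every infinite run of the unrestarted Dai–Yuan method on the same function converges to the origin.

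## 5. Conclusion

For objectives with Lipschitz gradient, every parameter between zero and $\beta_k^{DY}$ gives a globally convergent method. For general convex objectives in dimension at least seven, only the upper endpoint survives among continuous parameters. Within this range, the sufficient descent property rules out a convergence guarantee already in the plane.

The general counterexample uses a particular admissible choice of Wolfe steps, whereas Theorem 4.1 covers every choice that ends at points of differentiability. We have not classified general rules in dimensions two to six, parameters outside (1.4), or rules that also use step lengths or function values.
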